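\documentclass[11pt]{amsart}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=cyan]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\sgn}{sgn}

\title[Confounding intervals for several exposures]{Exact confounding intervals \\ for any number of exposures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Confounding interval, Multiple exposures, Partial identification}

\begin{document}

\begin{abstract}
A confounding interval is the range of a slope coefficient over all unmeasured confounders that obey stated bounds on two coefficients of determination and one correlation. The algorithm of Knaeble, Osting and Abramson treats one exposure. When several exposures share the same confounders, the bounds stated for one exposure also restrict the slopes of the others. We compute exact confounding intervals for $d$ exposures, each with its own two-sided bounds on all three parameters. The adjustment sets must be hierarchical, as they are in a single multiple regression and in a sequence of nested regressions. In these two cases all $d$ intervals take $O(d)$ and $O(d^2)$ operations, although in the second the possible values of a slope can form $2^{d-1}$ disjoint intervals. For arbitrary adjustment sets even approximation is NP-hard. For one exposure we need at most 40 candidate points instead of 88, and we supply a family of points without which the earlier list can give an interval that is too short.
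\end{abstract}

\maketitle

\section{Introduction}
\label{int}
Observational studies often report slopes for several exposures, and the same unmeasured attributes may confound all of them. A sensitivity analysis can be run for each slope separately. But the confounders that are worst for one slope may violate what was assumed about another, so separate analyses lose information. In this paper we show how to use all of the assumptions at once and still obtain exact bounds.

Let $x_1,\dots,x_d$ be exposures and $y$ an outcome. We assume that the intercept and any covariates common to all models have been projected out. The resulting $d+1$ vectors are linearly independent and lie in a Euclidean space of dimension at least $d+3$. The unmeasured confounders $w=\{w_1,\dots,w_p\}$ lie in the same space, and $p$ is unknown. Each exposure $i$ has an \emph{adjustment set} $M_i\subset\{1,\dots,d\}\setminus\{i\}$, and we study the least-squares slope $\beta_i$ in the model
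\begin{equation}
\label{model}
y=\beta_ix_i+\sum_{j\in M_i}\alpha_{ij}x_j+\sum_{m=1}^p\delta_{im}w_m+\varepsilon_i .
\end{equation}
The same $w$ appears in all $d$ models.

Let $\tilde x_i$, $\tilde y_i$ and $\tilde w$ be the residuals of $x_i$, $y$ and $w$ after regression on $\{x_j:j\in M_i\}$. From the data we obtain the correlation $\rho_i\in(-1,1)$ of $\tilde x_i$ and $\tilde y_i$, the ratio $\kappa_i=|\tilde y_i|/|\tilde x_i|$, and $v_i=|\tilde y_i|^2$. Let $\hat x_i$ and $\hat y_i$ be the projections of $\tilde x_i$ and $\tilde y_i$ on the span of $\tilde w$. We say that $w$ \emph{realizes} the triple $\theta_i=(a_i,b_i,r_i)\in[0,1)^2\times[-1,1]$ if
\[
|\hat x_i|=a_i|\tilde x_i|,\qquad |\hat y_i|=b_i|\tilde y_i|,\qquad \langle\hat x_i,\hat y_i\rangle=r_i|\hat x_i||\hat y_i| .
\]
Thus $a_i^2$ and $b_i^2$ are coefficients of partial determination, and $r_i$ is the correlation between fitted values, which is arbitrary when $a_ib_i=0$. For $d=1$ these are the parameters $R^2_{wx}$, $R^2_{wy}$ and $\rho_{\hat x\hat y}$ of \citet{KOA}. Define
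\begin{equation}
\label{fT}
f_i(a,b,r)=\frac{\rho_i-abr}{1-a^2},\qquad T_i(a,b,r)=b^2+\frac{(\rho_i-abr)^2}{1-a^2}.
\end{equation}

\begin{proposition}
\label{formula}
Let $s(M)$ be the residual sum of squares of $y$ on $\{x_j:j\in M\}$ and $w$. If $w$ realizes $\theta_i$, then $\beta_i=\kappa_if_i(\theta_i)$ and
\begin{equation}
\label{match}
s(M_i)=v_i(1-b_i^2),\qquad s(M_i\cup\{i\})=v_i\bigl(1-T_i(\theta_i)\bigr).
\end{equation}
\end{proposition}

This proposition is not new. The formula for the slope is that of \citet{KOA}, applied to residuals as in \citet{BB}. We include the short proof in Appendix~\ref{ap:1}. For us the important part is \eqref{match}, which links the triples of different exposures.

Correlations and coefficients of determination were used as sensitivity parameters by \citet{Frank}, \citet{HHH} and \citet{CH}. \citet{KOA} restricted the triple of a single exposure to a box, and proposed to find the extreme slopes among at most 88 explicit points. \citet{KH} extended this to one exposure with measured covariates. \citet{FZ} allow more general constraints for one exposure and optimize by grid search. \citet{ZD} give bias formulas for vector regressors, in parameters chosen to vary independently, and observe that the parameters of separate analyses need not do so. \citet{Kang} show that bounds for one estimand can tighten those for another. They assume a factor model and approximate the resulting regions numerically.

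Here we extend the main result of \citet[Proposition 2.2]{KOA} from one box to $d$ boxes that must be realized by the same $w$, with no factor model and no approximation. The earlier result also needs a correction, which our case $d=1$ provides. Section~\ref{meth} states the results, and the appendices prove them. Section~\ref{app} shows in an example what a joint analysis can gain. Section~\ref{disc} explains the correction and discusses extensions and limitations.

\section{Methods}
\label{meth}
For each exposure the analyst specifies six numbers, which define a box $B_i$ of triples:
\begin{equation}
\label{box}
\begin{gathered}
0\le a_i^-\le a_i\le a_i^+<1,\qquad 0\le b_i^-\le b_i\le b_i^+<1,\\
-1\le r_i^-\le r_i\le r_i^+\le1 .
\end{gathered}
\end{equation}
The \emph{feasible set} $\Omega$ consists of the points of $B_1\times\dots\times B_d$ whose triples are all realized by a single $w$. Let $V_i$ be the set of values of $\beta_i$ on $\Omega$. The \emph{confounding interval} for exposure $i$ is $[l_i,u_i]=[\inf V_i,\sup V_i]$.

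Put $M_0=\{1,\dots,d\}$. We call the adjustment sets \emph{hierarchical} if for each $i\ge1$ there is an index $\pi(i)\in\{0,\dots,d\}$ with
\[
M_i\cup\{i\}=M_{\pi(i)} .
\]
The sequence $i,\pi(i),\pi(\pi(i)),\dots$ then reaches $0$ after $h_i=d-|M_i|$ steps, and its nonzero terms are exactly the exposures outside $M_i$. In particular, the sets $M_0,\dots,M_d$ are distinct, and $\pi$ defines a tree with root $0$. Every such tree can occur. If $\pi(i)=0$ for all $i$, the $\beta_i$ are the slopes of one multiple regression. If $\pi(i)=i+1$ for $i<d$ and $\pi(d)=0$, each exposure is adjusted for those that precede it.

We first determine which triples can occur together. Say that $\theta_1,\dots,\theta_d$ \emph{match} if some nonnegative function $s$ on the sets $M_i$ and $M_i\cup\{i\}$ satisfies \eqref{match} for every $i$. The following proposition is proved in Appendix~\ref{ap:2}.

\begin{proposition}
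\label{real}
Triples realized by a single $w$ match. Conversely, if the adjustment sets are hierarchical, then any matching triples are realized by a single $w$ with $p=2$. If the adjustment sets are not hierarchical, then there are data and matching triples that no $w$ realizes.
\end{proposition}

In the hierarchical case $\Omega$ is therefore compact, and both ends of each confounding interval are attained. For $d=1$, matching means $T_1\le1$, which is the feasibility constraint of \citet{KOA}. The converse is akin to the positive definite completion theorem of \citet{Grone} and the vine construction of \citet{BC}, but we prove it directly.

The set $\Omega$ lies in $\mathbb R^{3d}$ and may be neither convex nor connected. Our main result is that the extreme slopes can nevertheless be computed exactly. The inputs are the numbers $\rho_i,\kappa_i,v_i$ and the bounds \eqref{box}. An \emph{operation} is an arithmetic operation, a comparison or a square root, performed on exact real numbers. The algorithm begins by computing, in order of decreasing $h_k$ and ending with $k=0$,
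\begin{equation}
\label{pass}
\begin{aligned}
I_k&=[0,\infty)\cap\bigcap_{i:\,\pi(i)=k}\bigl\{v_i(1-T_i(\theta)):\theta\in C_i\bigr\},\\
C_k&=\bigl\{(a,b,r)\in B_k: v_k(1-b^2)\in I_k\bigr\}\qquad(k\ge1).
\end{aligned}
\end{equation}

\begin{proposition}
\label{main}
Suppose that the adjustment sets are hierarchical.

\textup{(i)} Each $I_k$ is a closed interval and each $C_k$ is a box, possibly empty. All of them can be computed in $O(d)$ operations, and $\Omega$ is nonempty if and only if $I_0$ is nonempty.

\textup{(ii)} If $\Omega$ is nonempty, a further $O(h_i)$ operations give $l_i$ and $u_i$ exactly. Whether a given number belongs to $V_i$ can also be decided in $O(h_i)$ operations.

\textup{(iii)} Suppose that $\Omega$ is nonempty and $\pi(i)=0$. Write $\rho=\rho_i$, and let $t$ range over the two endpoints of $\{1-s/v_i:s\in I_0\}$. Call a coordinate \emph{extreme} if it equals its upper or lower bound in $C_i$. Let $S$ be the set of points $(a,b,r)\in C_i$ that satisfy $v_i(1-T_i)\in I_0$ and are of one of the following types.
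\begin{enumerate}
\item[(a)] All three coordinates are extreme.
\item[(b)] The coordinates $b$ and $r$ are extreme, and $a$ solves $br(1+a^2)=2\rho a$.
\item[(c)] Two coordinates are extreme, and the third solves
\[(\rho-abr)^2=(1-a^2)(t-b^2).\]
\item[(d)] The coordinate $r$ is extreme, $0<|r|<1$, $\rho\neq0$, and with $\gamma=\pm\sqrt{1-r^2}$,
\[
a^2=\frac{z-\rho}{\gamma z},\quad b=\frac{(1-\gamma)az}{r},\quad\text{where}\quad z=\frac{\rho-\sgn(\gamma\rho)\sqrt{\rho^2-r^2t}}{1-\gamma}.
\]
\end{enumerate}
Equations that hold identically and solutions that are not real are discarded. Then $|S|\le68$, and
\[
l_i=\kappa_i\min_Sf_i,\qquad u_i=\kappa_i\max_Sf_i .
\]
For $d=1$ one may use the single value $t=1$ instead, and then $|S|\le40$.
\end{proposition}

The proof is in Appendix~\ref{ap:3}. All $d$ intervals thus cost $O(d^2)$ operations at worst, and $O(d)$ for a single multiple regression.

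The pass \eqref{pass} is the usual propagation of constraints along a tree \citep{Freuder}. Ordinarily it would be followed by a pass in the opposite direction that lists the feasible values at each node. The first part of the next proposition shows that these lists can be exponentially long. We avoid them by locating only the feasible values nearest to a given point, which takes just one question of the same kind at the next node toward the root. The second part shows that some condition on the adjustment sets is needed.

\begin{proposition}
\label{limits}
\textup{(i)} For every $d$ there are data and boxes, with $M_i=\{1,\dots,i-1\}$, for which $V_1$ has $2^{d-1}$ connected components.

\textup{(ii)} Fix a rational $\epsilon\in(0,1)$. Given arbitrary adjustment sets, a rational Gram matrix of the data, and rational bounds on $a_i^2$, $b_i^2$ and $r_i$, it is NP-hard to distinguish $[l_d,u_d]=[-1,1]$ from $[l_d,u_d]\subset[-\epsilon,\epsilon]$.
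\end{proposition}

The proof is in Appendix~\ref{ap:4}.

\section{Application}
\label{app}
\citet{KOA} consider diet as an unmeasured confounder of the association between prenatal PBDE exposure and childhood IQ. Their inputs are $\rho_1=-0.11$ and $\kappa_1=42.94$, with $0.1\le a_1^2\le0.5$, $b_1^2\le0.2$ and $r_1$ unrestricted. The resulting interval is $[-36.60,17.71]$.

To illustrate a joint analysis we add a hypothetical second exposure. Suppose that the numbers above came from a multiple regression on both exposures, in which $\rho_2=-0.11$ as well. Then $v_1=v_2$, and the triples match exactly when $T_1=T_2\le1$.

Suppose first that diet says little about the second exposure, so that $a_2^2\le0.04$, $b_2^2\le0.2$ and $r_2$ is unrestricted. Then $T_2$ ranges over $[0.0121,0.2414]$, and Proposition~\ref{main} gives
\[
[l_1,u_1]=[-25.29,\,15.84].
\]
Both ends are attained at points of type (c) with $a_1^2=0.5$ and $r_1=\pm1$. The interval is about a quarter shorter, although the bounds for the first exposure have not changed.

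Suppose instead that diet strongly confounds the second exposure, so that $0.25\le a_2^2\le0.5$, $0.16\le b_2^2\le0.2$ and $r_2\ge0.8$. Now $T_2$ ranges over $[0.2572,0.5633]$, and the interval for $\beta_1$ remains $[-36.60,17.71]$. However,
\[
f_1^2=\frac{T_1-b_1^2}{1-a_1^2}\ge\frac{0.2572-0.2}{0.9},
\]
so $|\beta_1|>10.8$. No feasible $w$ makes the first slope zero. This is why Proposition~\ref{main}(ii) tests individual values as well as computing endpoints.

\section{Discussion}
\label{disc}
With hierarchical adjustment sets, the sensitivity analyses for different exposures interact only through residual sums of squares that their models share. We close with a comparison to the earlier algorithm and some remarks on scope.

\subsection{One exposure}
Points of type (d) are missing from Proposition 2.2 of \citet{KOA}, and they cannot be omitted. (We refer to the arXiv version of August 2019.) Take $d=1$, $\kappa_1=1$ and $\rho_1=0.8$, with $a^2,b^2\in[0,0.9]$ and $r\in[0,0.6]$. By the Cauchy--Schwarz inequality a feasible point satisfies
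\[
0.8\le0.6\,ab+\sqrt{(1-a^2)(1-b^2)}\le\sqrt{1-0.64\,b^2}.
\]
Hence $b^2\le9/16$, and likewise $a^2\le9/16$. If $a$ or $b$ is extreme, then $ab=0$ and the slope lies in $[0.8,1.25]$. The only other feasible points on the earlier list have $a^2=b^2=0.2/(1-r)$ and slope $1$. Yet $(0.3,0.7,0.6)$ and $(0.7,0.3,0.6)$ are feasible, with slopes $0.741$ and $1.322$. The correct interval comes from the two points of type (d), and is
\[
\bigl[(4+\sqrt7)/9,\ 4-\sqrt7\bigr]\approx[0.738,\,1.354].
\]
The discrepancy traces to the Lagrange multiplier step in their Appendix C, which concludes that $a=b$. Type (d) is empty when $r$ is unrestricted, so this omission does not affect the uses of the algorithm in \citet{BB} and \citet{KH}.

\subsection{Bounds for the full model}
One may also bound the coefficient of determination of $y$ on all exposures and $w$, as \citet{Oster} does, or the partial coefficient of $y$ on $w$ given all exposures, as \citet{CH} do. Either bound confines $s(M_0)$ to an interval. After $I_0$ is intersected with that interval, the algorithm and its proof apply unchanged, with both values of $t$ in part (iii).

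\subsection{Contrasts}
For a single multiple regression, Proposition~\ref{real} shows that the set of possible vectors $(\beta_1,\dots,\beta_d)$ is exactly
\[
\bigcup_{s\in I_0}\ \prod_{i=1}^d\bigl\{\kappa_if_i(\theta):\theta\in B_i,\ T_i(\theta)=1-s/v_i\bigr\}.
\]
The extremes of each factor come from the list $S$ with $I_0$ replaced by $\{s\}$. Sharp bounds for a contrast $\sum_ic_i\beta_i$ therefore require a search over the one variable $s$, whatever the number of exposures. We do not have a finite list of candidates for that search.

\subsection{Causal inference and limitations}
Suppose that the exposures affected by any one exposure form a causal chain. Adjusting each exposure for all those that it does not affect then gives hierarchical sets. A causal reading of $\beta_i$ still requires that these exposures, together with $w$ and the common covariates, remove confounding, and that \eqref{model} describe the effect adequately. Our intervals concern least-squares slopes for the given data and do not include sampling error. Our operation counts assume exact arithmetic, and we have not analyzed rounding error in long chains.

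\appendix

\section{Proof of Proposition~\ref{formula}}
\label{ap:1}
The residuals of $x_i$ and $y$ on $\{x_j:j\in M_i\}$ and $w$ are $\tilde x_i-\hat x_i$ and $\tilde y_i-\hat y_i$. Their squared lengths are $|\tilde x_i|^2(1-a_i^2)$ and $v_i(1-b_i^2)$, and the second of these is $s(M_i)$. Their inner product is $|\tilde x_i||\tilde y_i|(\rho_i-a_ib_ir_i)$. By the Frisch--Waugh--Lovell theorem, regressing the second residual on the first gives slope $\beta_i$ and residual sum of squares $s(M_i\cup\{i\})$. The formulas follow. \hfill$\square$

\section{Proof of Proposition~\ref{real}}
\label{ap:2}
The first statement follows from Proposition~\ref{formula}. Expanding \eqref{fT} gives the identity
\begin{equation}
\label{ident}
T_i-\rho_i^2=c_1^2+c_2^2,\qquad\text{where}\quad c_1=\frac{br-a\rho_i}{\sqrt{1-a^2}},\quad c_2=b\sqrt{1-r^2}.
\end{equation}

Suppose that the sets are hierarchical and the triples match, and write $s_k=s(M_k)$ for the matching function. Let $Q_k$ be the projection on the orthogonal complement of $\{x_j:j\in M_k\}$, and let $v_0=|Q_0y|^2$. If $k=\pi(i)$, then $v_k=v_i(1-\rho_i^2)$. So \eqref{match} and \eqref{ident}, evaluated at $\theta_i$, give
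\begin{equation}
\label{gain}
v_k-s_k=v_i(c_1^2+c_2^2).
\end{equation}
Some $i$ has $\pi(i)=0$, and hence $0\le s_0\le v_0$. The range of $Q_0$ has dimension at least three. It therefore contains orthonormal vectors $e_1,e_2$ such that the projection of $y$ on their span has squared length $v_0-s_0$. We take
\[
w_m=e_m+\sum_{j=1}^d\lambda_{jm}x_j\qquad(m=1,2).
\]
Let $W_k$ be the span of $Q_kw_1$ and $Q_kw_2$. It is a plane, because $Q_0$ maps these vectors to $e_1$ and $e_2$. It depends only on the coefficients $\lambda_{jm}$ with $j\notin M_k$, that is, with $j$ on the path from $k$ to the root. We may therefore choose the coefficients in order of increasing $h_j$, without disturbing triples that have already been realized.

Consider $i$, put $k=\pi(i)$, and write $\theta_i=(a,b,r)$. The projection of $y$ on $W_k$ has squared length $v_k-s_k$. For $k=0$ this holds by the choice of $e_1,e_2$, and for $k\ge1$ it holds because $\theta_k$ has been realized. By \eqref{gain}, $W_k$ has an orthonormal basis $n_1,n_2$ with $\langle y,n_m\rangle=c_m\sqrt{v_i}$. Let $q=\tilde x_i/|\tilde x_i|$. Then $q$ is orthogonal to $W_k$, and
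\[
Q_iw_m=Q_kw_m+\langle q,w_m\rangle q .
\]
The number $\langle q,w_m\rangle$ equals $\lambda_{im}|\tilde x_i|$ plus terms already fixed. Choose $\lambda_{i1}$ and $\lambda_{i2}$ so that
\[
\langle q,w_m\rangle=\frac{a}{\sqrt{1-a^2}}\langle n_1,Q_kw_m\rangle\qquad(m=1,2).
\]
Then $W_i$ has the orthonormal basis $aq+\sqrt{1-a^2}\,n_1$, $n_2$. In this basis the projection of $q$ has coordinates $(a,0)$, and the projection of $\tilde y_i/\sqrt{v_i}$ has coordinates
\[
\bigl(a\rho_i+\sqrt{1-a^2}\,c_1,\ c_2\bigr)=b\bigl(r,\sqrt{1-r^2}\bigr).
\]
So $w$ realizes $\theta_i$, which completes the induction.

For the last statement, form the graph whose vertices are the sets $M_i$ and $M_i\cup\{i\}$ and whose $d$ edges join these pairs. Suppose that the graph is connected and $M_1,\dots,M_d$ are distinct. It then has at most $d+1$ vertices, so at most one vertex is not among $M_1,\dots,M_d$. Start at any $M_i$ and repeatedly pass from $M_j$ to $M_j\cup\{j\}$. The process must end at that remaining vertex, which thus contains every $i$ and equals $M_0$. So the sets are hierarchical.

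If they are not hierarchical, then either the graph is disconnected or $M_i=M_j$ for some $i\neq j$. In both cases take $y$ orthogonal to all exposures. Then every $v_i$ equals $|y|^2$, and $T_i=b_i^2$ whenever $a_ib_i=0$.

In the first case put all $a_i=0$, with $b_i=0$ on the edges of one component and $b_i=1/2$ on the others. These triples match. But one vanishing $b_i$ makes $w$ orthogonal to $y$, which forces all the $b_i$ to vanish.

In the second case choose the exposures so that the squared correlation of $\tilde x_i$ and $\tilde x_j$ exceeds $3/4$. Put $a_j=1/2$ and set all other parameters to zero. These triples match. But $a_i=0$ makes $\tilde w$ orthogonal to $\tilde x_i$, which forces $a_j^2<1/4$. \hfill$\square$

\section{Proof of Proposition~\ref{main}}
\label{ap:3}

\subsection*{One box}
We first study a single nonempty box $C$ of the form \eqref{box}, and drop the index $i$. Let $\Phi=(f,T)$, and let $K=\Phi(C)$, a compact subset of the plane. A coordinate is \emph{free} if it is not extreme. The points with at most one free coordinate make up the twelve edges of $C$, some of which may coincide or be single points.

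Suppose that $\rho\ne0$ and that $r$ is extreme with $0<|r|<1$, and let $\gamma=\pm\sqrt{1-r^2}$. A \emph{fold} is the part of $C$ that has this value of $r$ and satisfies
\begin{equation}
\label{fold}
b=\frac{(1-\gamma)\rho a}{r(1-\gamma a^2)} .
\end{equation}
There are at most four folds. The right side of \eqref{fold} is strictly monotone in $a\in[0,1)$. A nonempty fold is therefore an arc whose ends lie on edges and solve quadratic equations. Substitution shows that on a fold
\begin{equation}
\label{onfold}
f=\frac{\rho}{1-\gamma a^2},\qquad \bigl(\rho-(1-\gamma)f\bigr)^2=\rho^2-r^2T .
\end{equation}
Also, $\rho-(1-\gamma)f=\gamma(1-a^2)f$ has the sign of $\gamma\rho$. Hence $f$ and $T$ are both strictly monotone along a fold, and the point of the fold with $T=t$, if there is one, is given by (d).

We claim that \emph{every boundary point of $K$ is the image of a point on an edge or a fold.} Among the preimages of a boundary point choose one, $\theta$, with the fewest free coordinates. We may assume that it has at least two. Differentiation gives
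\begin{gather*}
\frac{\partial(f,T)}{\partial(b,r)}=\frac{2ab^2}{1-a^2},\qquad
\frac{\partial(f,T)}{\partial(a,r)}=\frac{-2a^2bf^2}{1-a^2},\\
\frac{\partial(f,T)}{\partial(a,b)}=\frac{2\bigl(2abf-r(b^2+a^2f^2)\bigr)}{1-a^2}.
\end{gather*}
By the inverse function theorem, the Jacobian for any two free coordinates vanishes at $\theta$. By minimality, we cannot move the free coordinates, keeping $\Phi$ constant, until one of them becomes extreme. Note also that $a$ and $b$ are positive when they are free.

Suppose that $r$ is free. Then $ab>0$, since otherwise $\Phi$ would not depend on $r$. The first Jacobian shows that $b$ is extreme. So $a$ is free, and the second Jacobian gives $f=0$. But then $\Phi=(0,b^2)$ along the curve $r=\rho/(ab)$, and we can increase $a$ until $a$ or $r$ becomes extreme. This is a contradiction.

Thus $r$ is extreme, $a$ and $b$ are free, and
\begin{equation}
\label{crit}
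2abf=r(b^2+a^2f^2).
\end{equation}
If $r=0$, then $f=0$ and $\rho=0$, so $\Phi$ does not depend on $a$, a contradiction. Hence $r\ne0$, and \eqref{crit} gives $f\ne0$. Put $\gamma=1-br/(af)$. Then \eqref{crit} becomes $\gamma^2=1-r^2$, and
\[
\rho=(1-a^2)f+abr=(1-\gamma a^2)f\neq0 .
\]
If $\gamma=0$, then $|r|=1$ and $\theta$ lies on the line $b=a\rho/r$. Along this line $\Phi=(\rho,\rho^2)$, again a contradiction. So $0<|r|<1$ and $\theta$ satisfies \eqref{fold}. This proves the claim.

On an edge, $f$ and $T$ are ratios of polynomials of degree at most two in the varying coordinate. Their stationary points therefore solve equations of degree at most two, as do the points where they take a prescribed value. Cut the edges at the isolated stationary points. Together with the folds, this gives $O(1)$ closed arcs, which we call \emph{pieces}. On a piece, each of $f$ and $T$ is either constant or strictly monotone, and in the second case it can be inverted in $O(1)$ operations. By the claim, the extremes of $T$ on $C$ occur at ends of pieces. So the interval $T(C)$ is found in $O(1)$ operations.

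\subsection*{Proof of (i)}
If $I_k$ is a closed interval, then $C_k$ is obtained from $B_k$ by shortening the range of $b$, so it is a box. If $C_k$ is a box, then $T_k(C_k)$ is a closed interval that we can compute in $O(1)$ operations. By induction, \eqref{pass} takes $O(d)$ operations.

By Proposition~\ref{real}, $\Omega$ is the set of matching triples in the boxes. Say that $j$ is \emph{below} $k$ if $j\neq k$ and the path from $j$ to the root passes through $k$. Different branches below $k$ share only the number $s(M_k)$. Induction then shows that $I_k$ is the set of nonnegative values of $s(M_k)$ for which the exposures below $k$ can be given matching triples in their boxes. The case $k=0$ proves (i).

Now assume that $\Omega$ is nonempty. Let $\Omega_i$ and $F_k$ be the sets of values of $\theta_i$ and $s(M_k)$ on $\Omega$. These sets are compact, and $F_0=I_0$. With $G_i=\{1-s/v_i:s\in F_{\pi(i)}\}$ we have
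\begin{equation}
\label{back}
\Omega_i=\{\theta\in C_i:T_i(\theta)\in G_i\},\qquad F_i=\{v_i(1-b^2):(a,b,r)\in\Omega_i\}.
\end{equation}
Only the inclusion $\supset$ in the first equation needs an argument. Given such a $\theta$, take a point of $\Omega$ with $s(M_{\pi(i)})=v_i(1-T_i(\theta))$. Replace its $i$th triple by $\theta$. Replace the triples below $i$ by ones that match $\theta$, which is possible because $\theta\in C_i$. The resulting triples still match.

\subsection*{Nearest feasible values}
A \emph{query} to a compact set $F\subset\mathbb R$ at a point $z$ returns the largest element of $F$ that is at most $z$ and the smallest that is at least $z$. It returns $-\infty$ or $+\infty$ when there is no such element. We show that a query to $F_i$ can be answered with $O(1)$ operations and \emph{one} query to $F_{\pi(i)}$. Since $F_0$ is an interval, it follows that a query to $F_i$ or $G_i$ costs $O(h_i)$ operations.

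Drop the index $i$. Let $[b_*,b^*]$ be the range of $b$ in $C$, and let $E$ be the set of values of $b$ on $\Omega_i$. Queries are preserved by monotone changes of variable, and a query outside $[b_*,b^*]$ reduces to one at the nearer end. So it suffices to answer a query to $E$ at $b_0\in[b_*,b^*]$ using one query to $G$.

For fixed $b$, let $R(b)=[\underline T(b),\overline T(b)]$ be the range of $T$ over the rectangle of values of $(a,r)$. By \eqref{back}, $b\in E$ exactly when $R(b)$ meets $G$. Write $T=b^2+g^2$, where $g=(\rho-abr)/\sqrt{1-a^2}$. The function $g$ is affine in $r$, and
\[
\partial g/\partial a=(a\rho-br)(1-a^2)^{-3/2}.
\]
Its extremes are therefore attained at corners of the rectangle or, if $\rho\neq0$, at points with $r$ extreme and $a=br/\rho$. At the latter points $T=\rho^2+b^2(1-r^2)$ by \eqref{ident}. If $g$ vanishes somewhere, then $\underline T(b)=b^2$. Thus $R(b)$ can be computed in $O(1)$ operations. Moreover, at each $b$, each of the continuous functions $\underline T$ and $\overline T$ agrees with one of seven fixed polynomials in $b$ of degree at most two. Four come from the corners, two come from the extreme values of $r$, and the last is $b^2$.

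For real $t$ let $X_t=\{b\in[b_*,b^*]:t\in R(b)\}$, a closed set. Suppose that $b_0\notin X_t$, and let $b'$ be the point of $X_t$ nearest to $b_0$ on a given side. Then $b'$ is a limit of points with $\underline T>t$, or of points with $\overline T<t$. Along a subsequence, the function in question agrees with a single one of the seven polynomials, say $P$. By continuity $P(b')=t$, and $P-t$ is not identically zero. We can therefore find $b'$, or show that it does not exist, by testing at most fourteen roots for membership in $X_t$.

Now query $G$ at $\underline T(b_0)$, obtaining $t_-\le t_+$. If $t_+\le\overline T(b_0)$, then $b_0\in E$ and we are done. Otherwise $R(b_0)$ lies in the open interval $(t_-,t_+)$, which contains no point of $G$. Put $X=X_{t_-}\cup X_{t_+}$, where $X_{\pm\infty}$ is empty. Then $X\subset E$ and $b_0\notin X$.

Let $b_1$ be any point of $E$. The part of $C$ with $b$ between $b_0$ and $b_1$ is connected. Its image under $T$ is an interval that contains $R(b_0)$ and a point of $G$, and so contains $t_-$ or $t_+$. Hence $X$ has a point between $b_0$ and $b_1$, inclusive. The points of $E$ nearest to $b_0$ on each side are therefore those of $X$, and we have just seen how to find them in $O(1)$ operations.

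\subsection*{Proof of (ii)}
Let $\theta$ maximize or minimize $f$ on $\Omega_i$. By \eqref{back}, feasibility of a point of $C_i$ depends only on its value of $T$. So $\Phi(\theta)$ is a boundary point of $K=\Phi(C_i)$, for otherwise we could improve $f$ while keeping $T$ fixed. By the claim, we may take $\theta$ on a piece.

If $T$ is constant on a piece, one query to $G_i$ decides whether the whole piece is feasible, and if it is we evaluate $f$ at its ends. If $T$ is strictly monotone, queries at its two end values locate the first and last feasible points of the piece, if any. Since $f$ is monotone, its extremes over the feasible part of the piece are attained at those two points. Thus $O(1)$ queries give $l_i$ and $u_i$.

To test whether $\kappa_iz\in V_i$, we must decide whether the closed set $Z=\{t:(z,t)\in K\}$ meets $G_i$. List the values of $T$ at the ends of all pieces, and at the solutions of $f=z$ on pieces where $f$ is not constant. Every boundary point $t$ of $Z$ is on this list. Indeed, $(z,t)$ is a boundary point of $K$, so it comes from a piece. If $f$ is constant on that piece, then the image of the piece under $T$ is an interval inside $Z$, and $t$ must be one of its ends.

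It follows that $Z$ is determined by testing the listed values and one point between each consecutive pair. A number $t$ lies in $Z$ exactly when there is an $A$ in the range of $a^2$ such that $B=t-z^2(1-A)$ is in the range of $b^2$ and
\[
r^-\sqrt{AB}\le\rho-z(1-A)\le r^+\sqrt{AB}.
\]
These conditions depend only on the signs of $O(1)$ polynomials in $A$ of degree at most two, so each test takes $O(1)$ operations. We obtain $Z$ as a union of $O(1)$ closed intervals, and one query for each decides whether it meets $G_i$.

\subsection*{Proof of (iii)}
Here $G_i$ is an interval, and again an optimal point may be taken on an edge or a fold. Suppose that it is on a fold but not on an edge. Since $f$ is strictly monotone along the fold, $T$ must equal an endpoint of $G_i$, and the point is of type (d).

The feasible part of an edge is a finite union of closed intervals whose ends are of type (a) or (c). On each interval, $f$ attains its extremes at ends or at isolated stationary points. Because $f$ is affine in $b$ and in $r$, isolated stationary points occur only when $a$ varies, and they are of type (b).

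There are at most 8 points of type (a). The equation in (b) has at most one root in $[0,1)$, since either its roots have product $1$ or it reduces to $a=0$. This gives at most 4 points. Each value of $t$ gives at most 24 points of type (c) and 4 of type (d). The total is at most $12+2\cdot28=68$. For $d=1$ we have $\Omega_1=\{\theta\in B_1:T\le1\}$. The same argument, with $(-\infty,1]$ in place of $G_1$, gives at most $12+28=40$ points. \hfill$\square$

\section{Proof of Proposition~\ref{limits}}
\label{ap:4}
For (i), take orthonormal vectors $x_1,\dots,x_d,e$ and put
\[
y=\sum_{i=1}^d\tfrac35\bigl(\tfrac45\bigr)^{i-1}x_i+\bigl(\tfrac45\bigr)^de,\qquad B_i=\bigl\{\tfrac{12}{13}\bigr\}\times\bigl[\tfrac15,\tfrac45\bigr]\times\{1\}.
\]
Then every $\rho_i$ equals $3/5$. By \eqref{match} and \eqref{ident}, the triples match exactly when $b_{i+1}=\tau(b_i)$ for $i<d$ and $\tau(b_d)\le1$, where
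\[
\tau(b)=|65b-36|/20 .
\]
Within its box, the last condition restricts $b_d$ to the interval $[16/65,4/5]$. The preimage of $[1/5,4/5]$ under $\tau$ consists of $[20/65,32/65]$ and $[40/65,52/65]$. Both lie in $[1/5,4/5]$, and $\tau$ maps each of them affinely onto it. Each step from $b_{i+1}$ back to $b_i$ therefore doubles the number of components, and the feasible values of $b_1$ form $2^{d-1}$ disjoint intervals. The slope $\beta_1$ is a nonconstant affine function of $b_1$, which proves (i).

For (ii) we reduce from maximum cut, in the spirit of the proof by \citet{PR} that robust nonsingularity is hard to check. It is NP-complete to decide whether a simple graph on $m$ vertices has a cut with at least $k\ge1$ edges \citep{GJS}. Let $L$ be the Laplacian of the graph, $N=m+4k-2$ and $d=m+1$. Let $x_1,\dots,x_m$ have Gram matrix $\Sigma=N(I+L)^{-1}$. Let $x_d$ and $y$ be unit vectors, orthogonal to each other and to $x_1,\dots,x_m$. Take
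\begin{align*}
&M_i=\emptyset,&&a_i^2\le1/\Sigma_{ii},&&b_i^2\le\epsilon^2/N\qquad(i\le m),\\
&M_d=\{1,\dots,m\},&&a_d^2\le1/2,&&b_d^2\le1/2,
\end{align*}
with no other restrictions. These are valid boxes, because $\Sigma_{ii}\ge1/(\Sigma^{-1})_{ii}\ge N/m>1$. A confounder orthogonal to all the data is feasible. Since $\rho_d=0$ and $\kappa_d=1$, every feasible $w$ has $|\beta_d|\le\sqrt2\,b_d\le1$. If $c$ is the size of a maximum cut, then
\[
\mu:=\max_{\sigma\in\{-1,1\}^m}\sigma^t\Sigma^{-1}\sigma=\frac{m+4c}{N}.
\]

Suppose that $c<k$, so that $\mu\le1-2/N$. Let $\omega$ be a unit vector in the span of a feasible $w$. Then $|\langle\omega,x_i\rangle|\le1$ for $i\le m$. By convexity, the projection of $\omega$ on the span of $x_1,\dots,x_m$ has squared length at most $\mu$. Its residual $\tilde\omega$ therefore satisfies $|\tilde\omega|^2\ge2/N$, while $\langle\tilde\omega,y\rangle^2=\langle\omega,y\rangle^2\le\epsilon^2/N$. Hence $b_d^2\le\epsilon^2/2$ and $|\beta_d|\le\epsilon$.

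Suppose that $c\ge k$, so that $\mu>1$. Let $\sigma$ attain $\mu$, and let $\xi$ be the vector in the span of $x_1,\dots,x_m$ with $\langle\xi,x_i\rangle=\sigma_i$. Then $|\xi|^2=\mu$. With $\eta=\epsilon\sqrt{2/N}<1$, each of the two unit vectors
\[
w=\sqrt{\frac{1-\eta^2}{\mu}}\;\xi+\frac{\eta}{\sqrt2}\,(x_d\mp y)
\]
satisfies the bounds for $i\le m$. It has $a_d^2=b_d^2=1/2$ and $r_d=\mp1$, so it is feasible and gives $\beta_d=\pm1$. Hence $[l_d,u_d]=[-1,1]$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Bedford and Cooke(2002)]{BC}
Bedford, T. and Cooke, R. (2002). Vines: a new graphical model for dependent random variables. \emph{The Annals of Statistics}, 30(4), 1031--1068.

\bibitem[Cinelli and Hazlett(2020)]{CH}
Cinelli, C. and Hazlett, C. (2020). Making sense of sensitivity: extending omitted variable bias. \emph{Journal of the Royal Statistical Society, Series B}, 82(1), 39--67.

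\bibitem[Frank(2000)]{Frank}
Frank, K. (2000). Impact of a confounding variable on a regression coefficient. \emph{Sociological Methods \& Research}, 29(2), 147--194.

\bibitem[Freidling and Zhao(2023)]{FZ}
Freidling, T. and Zhao, Q. (2023). Optimization-based sensitivity analysis for unmeasured confounding using partial correlations. arXiv:2301.00040.

\bibitem[Freuder(1982)]{Freuder}
Freuder, E. (1982). A sufficient condition for backtrack-free search. \emph{Journal of the ACM}, 29(1), 24--32.

\bibitem[Garey et al.(1976)]{GJS}
Garey, M., Johnson, D., and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1(3), 237--267.

\bibitem[Grone et al.(1984)]{Grone}
Grone, R., Johnson, C., S\'a, E., and Wolkowicz, H. (1984). Positive definite completions of partial Hermitian matrices. \emph{Linear Algebra and its Applications}, 58, 109--124.

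\bibitem[Hosman et al.(2010)]{HHH}
Hosman, C., Hansen, B., and Holland, P. (2010). The sensitivity of linear regression coefficients' confidence limits to the omission of a confounder. \emph{The Annals of Applied Statistics}, 4(2), 849--870.

\bibitem[Kang et al.(2023)]{Kang}
Kang, S., Franks, A., Shin, H., Audirac, M., Braun, D., and Antonelli, J. (2023). Partial identification and unmeasured confounding with multiple treatments and multiple outcomes. arXiv:2311.12252.

\bibitem[Knaeble and Hughes(2025)]{KH}
Knaeble, B. and Hughes, R. M. (2025). Multiple regression analysis of unmeasured confounding. arXiv:2508.08412.

\bibitem[Knaeble et al.(2024)]{BB}
Knaeble, B., Hughes, R. M., Rudolph, G., Abramson, M., and Razo, D. (2024). Branch and bound to assess stability of regression coefficients in uncertain models. arXiv:2408.09634.

\bibitem[Knaeble et al.(2019)]{KOA}
Knaeble, B., Osting, B., and Abramson, M. (2019). Regression analysis of unmeasured confounding. arXiv:1908.08596. Later published in \emph{Epidemiologic Methods}, 9(1), 2020.

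\bibitem[Oster(2019)]{Oster}
Oster, E. (2019). Unobservable selection and coefficient stability: theory and evidence. \emph{Journal of Business \& Economic Statistics}, 37(2), 187--204.

\bibitem[Poljak and Rohn(1993)]{PR}
Poljak, S. and Rohn, J. (1993). Checking robust nonsingularity is NP-hard. \emph{Mathematics of Control, Signals, and Systems}, 6, 1--9.

\bibitem[Zhang and Ding(2022)]{ZD}
Zhang, M. and Ding, P. (2022). Interpretable sensitivity analysis for the Baron--Kenny approach to mediation with unmeasured confounding. arXiv:2205.08030.

\end{thebibliography}

\end{document}
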